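\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\C{{\mathbb{C}}}
\newcommand\R{{\mathbb{R}}}
\newcommand\Z{{\mathbb{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\renewcommand\Im{{\operatorname{Im}}}
\renewcommand\Re{{\operatorname{Re}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CQ}{\mathcal{Q}}
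\newcommand{\CU}{\mathcal{U}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb T}}

\begin{document}

\title[Hole radii at the entropy scale]{Hole radii at the entropy scale for generically shifted Kac polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a given point $\zeta$ of the unit circle, a typical Kac polynomial of degree $n$ has a root-free hole of radius of order $1/n$. We ask how small this hole can be when the coefficients take finitely many values.

Let $\CD$ be a finite set of at least two integers. We show that for almost every $\zeta$ and almost every shift $a\in\C$, the distance from $\zeta$ to the roots of all polynomials of degree $n$ with coefficients in $a+\CD$ is $|\CD|^{-n/2+o(n)}$. For iid coefficients in $a+\CD$ of entropy $h$, and again for almost every $(\zeta,a)$, the lower tail of the hole radius at scale $e^{-xn}$ is universal if $0<x<h/2$ and is not if $x>h/2$. Behind both results is a local limit theorem in total variation, with the same sharp threshold, which holds for almost every $\zeta$ and needs no shift. For coefficients $\pm1$ without a shift, we place the hole at almost every $\zeta$ between $2^{-n-o(n)}$ and $2^{-n/4+o(n)}$.
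\end{abstract}

\maketitle

\section{Introduction}

How close to a given point can a polynomial with restricted coefficients have a root? For a finite set $\mathcal A\subset\C$, let $\CR_n(\mathcal A)$ be the set of roots of all nonzero polynomials $\sum_{k=0}^nc_kz^k$ with $c_k\in\mathcal A$. Pictures of $\CR_n(\{\pm1\})$ show large holes at the roots of unity of small order, and almost none elsewhere on the unit circle $S^1$; see \cite{BCD,MY}. Borwein and Pinner \cite{BP} estimated the holes in $\CR_n(\{-1,0,1\})$ at roots of unity and at other algebraic points. Our subject is the hole at a typical point of the circle.

The probabilistic side of the question concerns the Kac polynomial
$$f_n(z)=\sum_{k=0}^n\xi_kz^k$$
and its zero set $\mathcal Z(f_n)$. After the work of Michelen \cite{Mi} at $\pm1$, H. Nguyen and O. Nguyen proved that a typical polynomial has holes of the same order everywhere.

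\begin{theorem}[\cite{NN}]\label{thm:NN}
Let the $\xi_k$ be independent and real, with mean $0$, variance $1$ and bounded $(2+\ep_0)$-moments. For every $\ep>0$ there are $c,C>0$ such that, for every $\zeta\in S^1$ and all large $n$,
$$\P\big(c/n\le\dist(\zeta,\mathcal Z(f_n))\le C/n\big)\ge1-\ep.$$
\end{theorem}

The hole in $\CR_n(\mathcal A)$ is the smallest value that this random distance can take, so it lies at the far end of the lower tail. For Gaussian coefficients and $\zeta\ne\pm1$, a disk $B(\zeta,r)$ with $r=o(1/n)$ contains about $n^2r^2/12$ roots on average. If this law persisted for discrete coefficients until the supply of polynomials ran out, the hole would have radius $|\mathcal A|^{-n/2+o(n)}$.

To justify this, one has to understand the law of $f_n(\zeta)$ at the scale where it breaks up into atoms. Polynomially small scales were treated by Cook and Nguyen \cite{CN}. The finest scales that we know of in the literature are due to Drogin and Hern\'andez \cite{DH}. They proved a local limit theorem, uniform in the center of the disk, down to $\exp(-c\log^2n)$ for Diophantine angles, and down to $\exp(-c\sqrt n/\log n)$ for random signs when $\Re\,\zeta\in\mathbb Q\setminus\frac12\Z$. They also raised the question of exponentially small scales.

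In this paper we reach the exact exponential threshold, for generic data. From now on, $\CD\subset\Z$ is a finite set with $|\CD|\ge2$.

\begin{theorem}\label{thm:main}
For almost every $(\zeta,a)\in S^1\times\C$, the hole in $\CR_n(a+\CD)$ at $\zeta$ has radius $|\CD|^{-n/2+o(n)}$. More precisely, for every $\ep>0$ and all large $n$,
\begin{equation}\label{eq:upper}
\text{[Upper bound]}\qquad \dist(\zeta,\CR_n(a+\CD))\le|\CD|^{-(1/2-\ep)n}
\end{equation}
and
\begin{equation}\label{eq:lower}
\text{[Lower bound]}\qquad \dist(\zeta,\CR_n(a+\CD))\ge n^{-5}|\CD|^{-n/2}.
\end{equation}
\end{theorem}

By scaling, the radius is $2^{-n/2+o(n)}$ at almost every $\zeta$ for almost every two-element set $\mathcal A\subset\C$. The lower bound is elementary, and the work lies in the upper bound.

We also determine how far the Gaussian tail persists. In the rest of the paper the $\xi_k$ are iid copies of a random variable $\xi$ with support $\CD$, variance $\sigma^2$ and entropy
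$$h=-\sum_{d\in\CD}\P(\xi=d)\log\P(\xi=d).$$
Put $f_{a,n}(z)=\sum_{k=0}^n(\xi_k+a)z^k$. The shift $a$ is deterministic, and probabilities refer only to the $\xi_k$.

\begin{theorem}\label{thm:tail}
The following hold for almost every $(\zeta,a)\in S^1\times\C$.
\begin{enumerate}
\item If $0<x<h/2$, then uniformly for $e^{-xn}\le r\le n^{-2}$,
$$\P\big(\dist(\zeta,\mathcal Z(f_{a,n}))\le r\big)=(1+o(1))\frac{n^2r^2}{12}.$$
\item If $x>h/2$ and $r=e^{-xn}$, then this probability is $o(r^2)$.
\end{enumerate}
\end{theorem}

Both theorems come from a sharp local limit theorem, which involves no shift.

\begin{theorem}\label{thm:values}
Let $U$ be uniform on the unit disk and independent of $f_n$, and let $\mathcal N$ be a standard complex Gaussian. For almost every $\zeta\in S^1$,
$$\lim_{n\to\infty}d_{\rm TV}\big(f_n(\zeta)+e^{-xn}U,\ \sigma\sqrt n\,\mathcal N\big)=\begin{cases}0&\text{if }0<x<h/2,\\1&\text{if }x>h/2.\end{cases}$$
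\end{theorem}

In particular, the sums $\sum_{k\le n}\pm\zeta^k$ are Gaussian in this sense exactly down to the scale $2^{-n/2+o(n)}$. This is a counterpart on the circle of the results on typical Bernoulli convolutions \cite{Ho,Sh,SS}, and of the cutoff for the $ax+b$ chain \cite{BV}. Two features of those problems are missing here. There is no contraction to tie each coefficient to its own scale, and we have only one real parameter with which to control a two-dimensional sum.

Total variation controls most target values and not a prescribed one, which is why we need the shift. We do not prove Theorem \ref{thm:main} for $a=0$. For a prescribed shift we lose a factor of two in the exponent.

\begin{corollary}\label{cor:every}
For almost every $\zeta\in S^1$ and every $a\in\C$, we have $\dist(\zeta,\CR_n(a+\CD))\le|\CD|^{-n/4+o(n)}$. For Littlewood polynomials, almost every $\zeta\in S^1$ and all large $n$,
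$$n^{-3}2^{-n}\le\dist(\zeta,\CR_n(\{\pm1\}))\le2^{-n/4+o(n)}.$$
\end{corollary}

\section{Proof sketch and ingredients}

We view the functions $F(\theta)=f_n(e^{i\theta})$ as a family of curves in $\R\times\C$, and we measure the entropy of $F(\theta),F'(\theta),F''(\theta),\dots$, each at its own exponential accuracy. The main task is to show that every new digit of $F(\theta)$ has full entropy, until the entropy $hn$ of the coefficients is used up.

Suppose that the digits at some scale are deficient. By the multilinear Kakeya inequality, the curves through a typical point are then nearly coplanar. We use the independence of the coefficients to show that the values of $F'(\theta)$ can spread in only one deterministic direction. Multiplication by $z$ almost preserves the law of $f_n$ and rotates this direction. So there is no spreading at all, and the curves through a typical point are tangent. A short argument with submodularity then upgrades tangency of first order to tangency of every order. Finally, an arithmetic argument shows that few polynomials can be tangent to high order at a typical $\theta$.

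To pass from entropy to total variation, we follow the strategy of Shmerkin \cite{Sh}: most of the coefficients supply entropy, and the rest supply Fourier decay. Here the decay is itself deduced from the entropy estimates.

Working digit by digit is in the spirit of the local entropy averages of Hochman and Shmerkin \cite{HS}. Limiting Lipschitz functions of several scales were used by Cohen, Pohoata and Zakharov \cite{CPZ}. For real-valued curves, tangencies have been controlled by other methods in the works of Wolff \cite{Wo}, Gan, Guo and Wang \cite{GGW} and Zahl \cite{Za}.

We use two deep results. The first is Guth's endpoint form \cite{Gu} of the multilinear Kakeya inequality of Bennett, Carbery and Tao \cite{BCT}. We state the weighted version \cite[Theorem 1]{CV} for the lines $s\mapsto(s,A+sB)$ in $\R\times\C$.

\begin{theorem}\label{thm:kakeya}
Let $(A_j,B_j)$, $j=1,2,3$, be iid finitely supported random points of $\C^2$ with $|B_j|\le2$, and let $\triangle$ be the area of the triangle $B_1B_2B_3$. For all $\delta>0$,
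$$\int_\R\int_\C\Big(\E\Big[\triangle\prod_{j=1}^3\mathbf 1_{|A_j+sB_j-w|\le\delta}\Big]\Big)^{1/2}dw\,ds\le C\delta^3,$$
where $C$ is an absolute constant.
\end{theorem}

The second concerns stable lattices, that is, lattices of determinant $1$ whose sublattices all have determinant at least $1$. There is an absolute constant $C_0$ such that every stable lattice of rank $m$ has covering radius at most $C_0\sqrt m$. Regev and Stephens-Davidowitz \cite[Section 6]{RS} deduced this from the slicing conjecture, which was proved by Klartag and Lehec \cite{KL}. We need the following consequence.

\begin{lemma}\label{lm:RM}
For all $K,\ep>0$ there is $\lambda>1$ such that every lattice of rank $m$ with more than $e^{\ep m}$ vectors of length at most $K\sqrt m$ has a sublattice $\Gamma$ with $\det\Gamma<\lambda^{\rk\Gamma}$.
\end{lemma}

\begin{proof}
Put $\Theta_\Lambda(t)=\sum_{v\in\Lambda}e^{-\pi t^2|v|^2}$. If $\Lambda$ is stable, so is its dual $\Lambda^*$. The function $G(y)=\sum_{v\in\Lambda^*}e^{-\pi|y+v|^2/t^2}$ satisfies $G(y)\ge e^{-\pi|y|^2/t^2}G(0)$, as one sees by pairing $v$ with $-v$. Its average over the Voronoi cell is $t^m$, and $G(0)=t^m\Theta_\Lambda(t)$ by Poisson summation. Hence $\Theta_\Lambda(t)\le\exp(\pi C_0^2m/t^2)$.

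Now suppose that $\det\Gamma\ge\lambda^{\rk\Gamma}$ for all $\Gamma\subset\Lambda$. The quotients of the canonical filtration of $\Lambda$ are then stable lattices dilated by factors at least $\lambda$, and $\Theta_\Lambda$ is at most the product of their theta functions (see \cite[Section 2]{RS}). So $\Theta_\Lambda(\lambda^{-1/2})\le\exp(\pi C_0^2m/\lambda)$, and at most $\exp(\pi(K^2+C_0^2)m/\lambda)$ vectors have length at most $K\sqrt m$.
\end{proof}

The next lemma is a form of the blowing-up argument of Ahlswede, G\'acs and K\"orner \cite{AGK}. It applies to the grid partitions used below and to their joins.

\begin{lemma}\label{lm:conc}
Fix $d$ and $\ep>0$. Let $T:\R^{n+1}\to\R^d$ be linear, and let $Y=\lfloor T(\xi_0,\dots,\xi_n)\rfloor$ have mass function $p$. For large $n$, uniformly in $T$,
$$\P\big(|\log(1/p(Y))-H(Y)|>\ep n\big)\le e^{-cn},\qquad c=c(\ep,\xi)>0.$$
\end{lemma}

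\begin{proof}
Put $\iota=\log(1/p(Y))$. On the set $\{\iota\le t\}$, the variable $Y$ takes at most $e^t$ values. If $\gamma$ is small, it takes at most $e^{t+\ep n/2}$ values on the Hamming $\gamma n$-neighborhood of this set. Suppose that $\P(\iota\le t)\ge e^{-cn}$, with $c$ small. By the bounded differences inequality, the neighborhood has probability at least $1-e^{-2cn}$, and so
$$\P(\iota\ge t+\ep n)\le e^{-2cn}+e^{-\ep n/2}.$$
Thus $\iota$ is within $\ep n$ of its median outside an event of exponentially small probability. As $0\le\iota\ll n$ and $\E\iota=H(Y)$, the lemma follows after adjusting $\ep$.
\end{proof}

Finally, let $\nu$ be a complex measure of total variation at most $1$ on $\R^d$, and let $\mathcal B=\prod[-R_j,R_j]$ and $\mathcal B^*=\prod[-1/R_j,1/R_j]$. Majorizing $\mathbf 1_{\mathcal B}$ by a Fej\'er kernel gives
\begin{equation}\label{eq:planch}
\int_{\mathcal B}|\hat\nu|^2\ll|\mathcal B|\sup_y|\nu|(y+\mathcal B^*).
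\end{equation}

\medskip
{\bf Notations.} Asymptotic notation refers to $n\to\infty$, with constants that may depend on all fixed parameters, and $A\ll B$ means $A=O(B)$. An event holds \emph{with high probability} if its probability is $1-o(1)$. We write $H$ for Shannon entropy and $I$ for mutual information. For a polynomial $g$, $\|g\|$ is the $\ell^2$ norm of the coefficients and $N_g(S)$ is the number of roots in $S$, with multiplicity. We write $\tn{v}=\dist(v,\Z)$ and $\zeta=e^{i\theta}$ with $\theta\in[0,2\pi]$. Fourier transforms on $\C$ use the characters $w\mapsto e^{2\pi i\Re(tw)}$.

\section{Proof of Theorem \ref{thm:values}: tangencies of high order are rare}

This section supplies the arithmetic input for the entropy argument.

\begin{proposition}\label{prop:germ}
Let $K,x,\ep>0$. There is $\eta>0$ such that the following holds for large $n$ and all $\theta$ outside a set of measure $\exp(-n^{1/6})$. At most $e^{\ep n}$ polynomials $g\in\Z[z]$ of degree at most $n$, with coefficients in $[-K,K]$, satisfy
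$$|g(e^{it})|\le e^{-xn}\quad\text{whenever }|t-\theta|\le e^{-\eta n}.$$
\end{proposition}

We attach to each exceptional $\theta$ a polynomial with a cluster of roots near $\zeta$, and show that different clusters repel each other. The last step is modeled on Sprind\v zuk's method \cite{Sp}. The usual bound for resultants loses a factor $n^{O(n)}$, which we cannot afford, so we use a different height. For $0\ne P\in\C[z]$ and $M\ge\deg P$, put
$$\vol_M(P)=\|P\wedge zP\wedge\dots\wedge z^{M-\deg P}P\|.$$
This is at least $1$ when $P\in\Z[z]$.

\begin{lemma}\label{lm:res}
Let $n$ be large, $2n\le M\le3n$ and $\ell\le n^{-5}$. Let $P_1,P_2\in\Z[z]$ be primitive, of degree at most $n$, with greatest common divisor $G$. If $U_1=P_1/G$ and $U_2=P_2/G$ each have at least $J$ roots in $B(\zeta,\ell)$, then
$$(4n^4\ell)^{-J^2}\le2\vol_M(P_1)\vol_M(P_2).$$
\end{lemma}

Both proofs use the inequality
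\begin{equation}\label{eq:div}
\|g/(z-\alpha)\|\le(\deg g)\|g\|\qquad\text{if }g(\alpha)=0.
\end{equation}
It follows by expanding $1/(z-\alpha)$ in powers of $1/z$ if $|\alpha|\le1$, and in powers of $z$ otherwise.

\begin{proof}[Proof of Proposition \ref{prop:germ}]
Suppose that the conclusion fails at $\theta$. Write $\langle\cdot\rangle$ for the average over $|t-\theta|\le e^{-\eta n}$, and define
$$\|g\|_*^2=\|g\|^2+\tfrac12e^{2xn}\big\langle|g(e^{it})|^2+|g(e^{-it})|^2\big\rangle.$$
This Hermitian norm on $\C[z]$ is the complexification of its restriction to $\R[z]$, and multiplication by $z$ preserves it. Let $\det_*$ be the corresponding determinant of lattices.

\smallskip
{\it Step 1: a polynomial of small height.} For sublattices of $\Z[z]$ of finite rank, put $\psi(\Lambda)=\log\det_*\Lambda-\rk\Lambda\cdot\log\lambda$. Let $\Gamma$ minimize $\psi$ among the lattices of polynomials of degree at most $n$. By Lemma \ref{lm:RM}, we have $\psi(\Gamma)<0$ for a suitable $\lambda=\lambda(K,\ep)$. Submodularity of $\log\det_*$ and minimality give, for every $\Lambda$,
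$$\psi(\Lambda+z^j\Gamma)\le\psi(\Lambda)+\psi(z^j\Gamma)-\psi(\Lambda\cap z^j\Gamma)\le\psi(\Lambda).$$
Hence $\Gamma'=\sum_{j=0}^{2n}z^j\Gamma$ satisfies $\psi(\Gamma')\le0$.

Let $P$ be the primitive greatest common divisor of the elements of $\Gamma$. Take $g_1\in\Gamma$ of maximal degree and put $M=2n+\deg g_1$. For a generic $g_2\in\Gamma$, the polynomials $g_1/P$ and $g_2/P$ are coprime. So every multiple of $P$ of degree at most $M$ equals $v_1g_1+v_2g_2$ with $\deg v_2\le n$ and $\deg v_1\le2n$. Thus $\Gamma'$ has finite index in the lattice $\Lambda_P$ of integer multiples of $P$ of degree at most $M$, and
\begin{equation}\label{eq:height}
1\le\vol_M(P)=\det\Lambda_P\le{\det}_*\Lambda_P\le\lambda^{4n}.
\end{equation}

{\it Step 2: $P$ has a cluster of roots.} By Minkowski's theorem, $\Gamma$ contains some $g\ne0$ with $\|g\|\le\lambda\sqrt{n+1}$. Then $|g|\le n^2$ on $S^1$, while $\log|g|$ has nonnegative mean there. Put $\rho=n^{-1/2}$. It follows that $\log|g(z_0)|\ge-O(\sqrt n\log n)$ for some $z_0\in S^1\cap B(\zeta,\rho)$. Jensen's formula on $B(z_0,6\rho)$ gives
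\begin{equation}\label{eq:jensen}
N_P(B(\zeta,2\rho))\le N_g(B(\zeta,2\rho))\ll\sqrt n\log n.
\end{equation}
Divide $g$ by the factors $z-\alpha$ of all its roots in $B(\zeta,2\rho)$, and call the result $g_0$. Let $\tilde g$ be $g_0$ times the factors $z-\alpha$ of the roots of $P$ in this disk. Then $P$ divides $\tilde g$, and $\|g_0\|,\|\tilde g\|\le e^{o(n)}$ by \eqref{eq:div}. On $B(\zeta,2\rho)$ we have $0<|g_0|\le e^{o(n)}$, and $|g_0(z_0)|\ge|g(z_0)|$. By Harnack's inequality, $|g_0|\ge e^{-o(n)}$ on $B(\zeta,\rho)$.

Write $N(L)=N_P(B(\zeta,e^{-L}))$, and suppose that $N(L)\le2(n/L)^{2/3}$ for all $L\in[n^{1/5},\eta n]$. For every $\alpha\in\C$,
$$\langle\log|e^{it}-\alpha|\rangle\ge\log\max(e^{-\eta n},|\zeta-\alpha|)-O(1).$$
Together with \eqref{eq:jensen}, this gives
$$\langle\log|\tilde g(e^{it})|\rangle\ge-\int_{n^{1/5}}^{\eta n}N(L)\,dL-o(n)\ge-6\eta^{1/3}n-o(n).$$
Fix an integer $m>8x^{-1}\log\lambda$. The same inequality gives $\langle\log|u(e^{it})|\rangle\ge\log\|u\|-m\eta n-O(1)$ whenever $\deg u<m$. Choose $\eta$ with $6\eta^{1/3}+m\eta<x/3$. By Jensen's inequality, $\|\tilde gu\|_*\ge e^{xn/2}\|\tilde gu\|$ for all such $u$. The polynomials $\tilde gu$ form an $m$-dimensional subspace of the complex span of $\Lambda_P$, and $\|\cdot\|_*\ge\|\cdot\|$ everywhere. So the min-max principle gives $\det_*\Lambda_P\ge e^{mxn/2}\det\Lambda_P$, contradicting \eqref{eq:height}.

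Hence $N(L)>2(n/L)^{2/3}$ for some $L\in[n^{1/5},\eta n]$. After rounding down to a power of $3/2$, we still have $N(L)\ge(n/L)^{2/3}$. Let $L\ge\log n$ be the least power of $3/2$ with this property. By \eqref{eq:jensen}, we have $n^{1/5}\le L\le\eta n$. Since $(3/2)^{2/3}<4/3$,
\begin{equation}\label{eq:cluster}
N(L)\ge J,\qquad N(2L/3)\le\tfrac43J,\qquad\text{where }J=(n/L)^{2/3}.
\end{equation}

{\it Step 3: clusters repel.} Let $\zeta_1,\zeta_2$ be exceptional points with the same $(M,L)$ and with polynomials $P_1,P_2$. Suppose that
$$2e^{-L}<|\zeta_1-\zeta_2|\le\tfrac12e^{-2L/3}.$$
By \eqref{eq:cluster}, $P_2$ has at most $J/3$ roots in $B(\zeta_1,e^{-L})$. So $P_1/\gcd(P_1,P_2)$ has at least $2J/3$ roots there, and the same holds with the indices exchanged. Lemma \ref{lm:res} with $\ell=e^{-2L/3}$ and \eqref{eq:height} give $J^2L\le100n\log\lambda$. But $J^2L\ge\eta^{-1/3}n$, which is a contradiction for small $\eta$.

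Therefore the exceptional points with given $(M,L)$ lie in a set of measure $O(e^{-L/3})$. We sum over the $O(n\log n)$ pairs $(M,L)$ and use $L\ge n^{1/5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:res}]
For all nonzero complex polynomials with $\deg(GU_1U_2)\le M$, we claim that
\begin{equation}\label{eq:res}
|\Res(U_1,U_2)|\vol_M(G)\vol_M(GU_1U_2)\le\vol_M(GU_1)\vol_M(GU_2).
\end{equation}
By homogeneity we may assume that they are monic. Let $v$ be the wedge product that defines $\vol_M(GU_1U_2)$, and let
$$w_1=\bigwedge_{j<\deg U_2}z^jGU_1,\qquad w_2=\bigwedge_{j<\deg U_1}z^jGU_2.$$
Triangular changes of basis give $\|v\wedge w_j\|=\vol_M(GU_j)$. Sylvester's determinant gives $\|v\wedge w_1\wedge w_2\|=|\Res(U_1,U_2)|\vol_M(G)$. So \eqref{eq:res} is the Hadamard--Fischer inequality $\|v\|\,\|v\wedge w_1\wedge w_2\|\le\|v\wedge w_1\|\,\|v\wedge w_2\|$.

For our integer polynomials, all three factors on the left of \eqref{eq:res} are at least $1$. Let $\alpha'$ maximize $|U_2|$ on the circle $|z-\zeta|=n^{-4}$. Divide out the roots of $U_2$ in $B(\zeta,\ell)$ and apply the maximum principle. This gives $|U_2(\alpha')|\ge(4n^4\ell)^{-J}|U_2(\alpha)|$ for all $\alpha\in B(\zeta,\ell)$. So moving all roots of $U_1$ in $B(\zeta,\ell)$ to $\alpha'$ multiplies $|\Res(U_1,U_2)|$ by at least $(4n^4\ell)^{-J^2}$.

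By \eqref{eq:div}, the map $g\mapsto g\cdot(z-\alpha')/(z-\alpha)$ changes norms by a factor $1+O(n^{-3})$, and hence volumes by a factor $1+O(n^{-2})$. At most $n$ roots are moved, so each volume in \eqref{eq:res} changes by a factor $1+o(1)$. Apply \eqref{eq:res} to the new polynomials.
\end{proof}

\section{Proof of Theorem \ref{thm:values}: entropy}

\subsection{The setup}
Let $b=(b_0,b_1,\dots)$ range over the finitely supported sequences of nonnegative reals, and let $\e_j$ be the unit sequences. Inequalities, $\vee$ and $\wedge$ between sequences are taken coordinatewise. The \emph{gaps} of $b$ are $d_j=b_j-b_{j+1}$. Let $\CK$ be the set of convex sequences, namely those with $d_0\ge d_1\ge\dots\ge0$.

Recall that $F(\theta)=f_n(e^{i\theta})$. Let $\CP_\theta(b)$ be the partition of the set of coefficient vectors which records, for each $j$ with $b_j>0$, the square of the grid $e^{-b_jn}\Z[i]$ that contains $F^{(j)}(\theta)$. For $q\ge2$, let $\CP^{q,p}_\theta(b)$ be the same partition for the polynomial obtained from $f_n$ by deleting the terms with $k\equiv p\pmod q$. Two partitions are \emph{equivalent} if every cell of each meets $e^{o(n)}$ cells of the other. Their entropies then differ by $o(n)$. We make two observations.

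\smallskip
{\it Moving $\theta$.} Suppose that all gaps of $b$ lie in $[0,\tau]$, and let $G$ be the difference of two functions $F$ in the same cell of $\CP_\theta(b)$. Derivatives of any fixed order are bounded by $n^{O(1)}$, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
|G^{(j)}(t)|\le n^{O(1)}e^{-b_jn}\qquad\text{for }|t-\theta|\le e^{-\tau n}.
\end{equation}
In particular, $\CP_t(b)$ is equivalent to $\CP_\theta(b)$ for such $t$.

\smallskip
{\it Multiplying by $z$.} The polynomial $zf_n$ has the law of $f_n-\xi_0+\xi_{n+1}z^{n+1}$, and the correction takes $O(1)$ values. So replacing $f_n$ by $zf_n$ changes the entropy of a grid partition by $O(1)$. This replacement sends $F^{(j)}(\theta)$ to $\zeta\sum_{m\le j}\binom jmi^{j-m}F^{(m)}(\theta)$, so for nonincreasing $b$ it turns $\CP_\theta(b)$ into an equivalent partition. The same reasoning shows that, for nonincreasing $b$, the entropy of $\CP_\theta^{q,p}(b)$ is independent of $p$ up to $o(n)$.

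\smallskip
Consider measurable sets $E_n\subset[0,2\pi]$, indexed by an infinite set of integers $n$. We call this sequence \emph{regular} if it has the following properties.
\begin{itemize}
\item $|E_n|\ge n^{-3}$, and $|\sin\theta|\ge n^{-4}$ on $E_n$.
\item For all rational $x,\ep>0$, the set $E_n$ eventually avoids the exceptional set of Proposition \ref{prop:germ} with $K=\operatorname{diam}\CD$.
\item For all $b$ and $q$, the limits
$$\Phi(b)=\lim\tfrac1nH(\CP_\theta(b)),\qquad\Phi_q(b)=\lim\tfrac1nH(\CP^{q,0}_\theta(b))$$
exist uniformly in $\theta\in E_n$.
\end{itemize}
Every sequence with $|E_n|\gg n^{-2}$ contains a regular one, after passing to subsets and a subsequence. Indeed, each set to be avoided has measure $o(n^{-2})$. The normalized entropies are bounded, so any finitely many of them are constant, to any given accuracy, on a fixed proportion of $E_n$. We diagonalize over $q$ and rational $b$. The remaining $b$ are covered by the estimate (P1) below, which holds for finite $n$ up to $o(1)$.

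For the rest of this section we fix a regular sequence.

\begin{lemma}\label{lm:profile}
Let $\Psi$ be $\Phi$, $\Phi_q$, or $\min(\Phi,h')$ with $0<h'<h$. Let $\Psi_\infty$ be $h$, $(1-1/q)h$ or $h'$, respectively. Then $\Psi(0)=0$, $\Psi\le\Psi_\infty$, and the following hold.
\begin{itemize}
\item[(P1)] If $b\le b'$, then $0\le\Psi(b')-\Psi(b)\le2\sum_j(b_j'-b_j)$.
\item[(P2)] $\Psi(b\vee b')+\Psi(b\wedge b')\le\Psi(b)+\Psi(b')$.
\item[(P3)] If $b\in\CK$, $d_0=\dots=d_{j-1}$ and $0<\eta\le d_{j-1}-d_j$, then
$$\Psi(b+\eta\e_j)-\Psi(b)\le2\big(\Psi(b+\eta\e_{j-1})-\Psi(b)\big).$$
\item[(P4)] For $x>0$ and $b_j=\max(x-j\tau,0)$, we have $\Psi(b)\to\Psi_\infty$ as $\tau\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
Truncation at $h'$ preserves these properties, and the proofs for $\Phi$ and $\Phi_q$ are the same. Counting squares gives (P1), and (P2) is the submodularity of entropy.

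For (P3), put $\ell=e^{-d_0n}$ and choose $\theta,\theta'\in E_n$ with $n^{-4}\ell\le|\theta-\theta'|\le\ell$. Let $G$ be the difference of two functions in the same cell of $\CP_\theta(b+\eta\e_{j-1})\vee\CP_{\theta'}(b+\eta\e_{j-1})$. By \eqref{eq:taylor},
$$(\theta'-\theta)G^{(j)}(\theta)=G^{(j-1)}(\theta')-G^{(j-1)}(\theta)+O(n^{O(1)}\ell^2e^{-b_{j+1}n}).$$
Hence $|G^{(j)}(\theta)|\le n^{O(1)}e^{-(b_j+\eta)n}$, and the join has entropy at least $n\Phi(b+\eta\e_j)-o(n)$. Since $\CP_\theta(b)$ and $\CP_{\theta'}(b)$ are equivalent, its entropy is at most $2n\Phi(b+\eta\e_{j-1})-n\Phi(b)+o(n)$.

For (P4), take rational $x'\in(0,x)$ and $\ep>0$, and let $\eta$ be given by Proposition \ref{prop:germ}. If $\tau\le\eta$, then \eqref{eq:taylor} shows that each cell of $\CP_\theta(b)$ contains at most $e^{\ep n}$ polynomials. So $\Phi(b)\ge h-\ep$.
\end{proof}

By (P1) and (P2), an increment of $\Psi$ in one coordinate can only decrease when the other coordinates increase. Our goal is the following statement.

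\begin{theorem}\label{thm:profile}
For all $c\in\CK$ and $t\ge0$, we have $\Phi(c+t\e_0)=\min(h,\Phi(c)+2t)$.
\end{theorem}

It rests on two lemmas. The first says that a deficient digit forces tangency.

\begin{lemma}\label{lm:tangent}
Let $b\in\CK$ with $b_1>0$, and let $0<\eta<(d_0-d_1)/2$ and $0<\kappa\le1$. Suppose that $\Phi(b)-\Phi(b-\eta\e_0)\le(2-\kappa)\eta$. Then $\Phi_q(b+\gamma\e_1)=\Phi_q(b)$ for $\gamma=\kappa\eta/100$ and all $q\ge2$.
\end{lemma}

The second says that tangency propagates to all orders. For $c\in\CK$ and $x>c_0$, write
$$\CK_x=\{b\in\CK:\ b\ge c,\ b_0=x\}.$$

\begin{lemma}\label{lm:prop}
Let $\Psi$ be as in Lemma \ref{lm:profile}, and let $\mathcal X\subset(c_0,\infty)$ be measurable. Suppose that, for each $x\in\mathcal X$, the restriction of $\Psi$ to $\CK_x$ depends only on $(b_2,b_3,\dots)$. Then $\Psi=\Psi_\infty$ on $\CK_x$ for almost every $x\in\mathcal X$.
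\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
Put $\varphi(x)=\Phi(x,c_1,c_2,\dots)$. Let $\mathcal X$ be the set of $x>c_0$ at which $\varphi'(x)$ exists and is less than $2$. For $x\in\mathcal X$ there is $\kappa\in(0,1]$ such that, for all $b\in\CK_x$ and all small $\eta$,
$$\Phi(b)-\Phi(b-\eta\e_0)\le\varphi(x)-\varphi(x-\eta)\le(2-\kappa)\eta.$$
Fix $b_2,b_3,\dots$. The values $b_1$ with $b\in\CK_x$ form an interval, in whose interior $b_1>0$ and $d_0>d_1$. By Lemma \ref{lm:tangent}, the Lipschitz function $b_1\mapsto\Phi_q(b)$ has right derivative zero there, so it is constant.

Conditioning on the deleted coefficients shows that $\Phi\ge\Phi_q$. So Lemma \ref{lm:prop} gives $\varphi(x)\ge(1-1/q)h$ for all $q$ and almost every $x\in\mathcal X$. In other words, $\varphi'=2$ almost everywhere on $\{\varphi<h\}$, which proves the theorem.
\end{proof}

\subsection{A deficient digit forces tangency}

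\begin{proof}[Proof of Lemma \ref{lm:tangent}]
Put $b^-=b-\eta\e_0$ and
$$\delta=e^{-\eta n},\qquad\ell=e^{-(d_0-\eta)n},\qquad r=e^{-b_1n}.$$
Thus $\CP_\theta(b^-)$ records $F(\theta)$ at scale $\ell r$ and $F'(\theta)$ at scale $r$.

\smallskip
{\it Step 1: in a typical cell, $F'$ lies near a line.} Choose $\theta_0\in E_n$ such that $S=\{s\in[-1,1]:\theta_0+s\ell\in E_n\}$ has measure $\gg n^{-3}$. Fix an element $F_\CQ$ in each cell $\CQ$ of $\CP_{\theta_0}(b^-)$. For $F\in\CQ$ put
$$G=F-F_\CQ,\qquad A=G(\theta_0)/(\ell r),\qquad B=G'(\theta_0)/r,$$
so that $|B|\le2$. We have $d_0-\eta-d_1>\eta$. So for $s\in S$ and $\theta=\theta_0+s\ell$, the bound \eqref{eq:taylor} on $G''$ gives
$$G(\theta)/(\ell r)=A+sB+o(\delta),\qquad G'(\theta)/r=B+o(\delta).$$

Let $\CC\subset\CQ$ denote the cell of $F$ in $\CP_{\theta_0}(b^-)\vee\CP_\theta(b)$, a partition equivalent to $\CP_\theta(b)$. Put $m(\CC)=\P(\CC\mid\CQ)$. Let $\Delta(\CC)$ be the expected area of the triangle formed by three independent samples of $B$ conditioned on $\CC$. The cells $\CC$ inside $\CQ$ correspond to disjoint squares of side $\delta$. If $w$ is in the square of $\CC$, then $|A+sB-w|\le2\delta$ throughout $\CC$. Apply Theorem \ref{thm:kakeya} conditionally on $\CQ$, and then average over $\CQ$. We obtain
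$$\int_S\E\big(m(\CC)\Delta(\CC)\big)^{1/2}ds\ll\delta.$$
So we can fix $s\in S$, and with it $\theta\in E_n$, such that $m(\CC)\Delta(\CC)\le n^8\delta^2$ with high probability. By Lemma \ref{lm:conc} and the hypothesis, $m(\CC)\ge\delta^{2-\kappa+o(1)}$ with high probability. Hence $\Delta(\CC)\le\delta^{\kappa/2}$ with high probability.

The covariance matrix of a random point in the plane has determinant $\frac23\E\triangle^2$. So in these cells, the smaller eigenvalue of the conditional covariance of $B$ is $O(\delta^{\kappa/4})$. Note that $\delta^{\kappa/10}=e^{-10\gamma n}$. By Chebyshev's inequality, there are affine lines $\mathcal L(\CC)\subset\C$ such that, with high probability,
\begin{equation}\label{eq:line}
\dist(F'(\theta),\mathcal L(\CC))\le2e^{-10\gamma n}r.
\end{equation}
Let $V\in[0,\pi)$ be the direction of $\mathcal L(\CC)$, rounded down to a multiple of $e^{-2\gamma n}$. From now on, suppose for a contradiction that $\Phi_q(b+\gamma\e_1)>\Phi_q(b)$.

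\smallskip
{\it Step 2: $H(V)=o(n)$.} Write $f_n=v_0+\dots+v_{q-1}$, where $v_p$ collects the terms with $k\equiv p\pmod q$. Fix $p$, and put $v=v_p$ and $u=f_n-v$. Let $\CU$ be the cell of $u$ in $\CP_\theta^{q,p}(b)$, and let $\CU^+$ be its cell in $\CP_\theta^{q,p}(b)\vee\CP_\theta^{q,p}(b+\gamma\e_1)$. Put $\CG=(\CC,\CU,v)$, and let $u^*$ be a conditionally independent copy of $u$ given $\CG$. Then $u^*+v$ has the law of $f_n$ and lies in the same cell $\CC$. Let $F^*$ be the corresponding function of $\theta$.

The entropies for different $p$ agree up to $o(n)$. So our assumption and Lemma \ref{lm:conc} give $\beta>0$ such that, with high probability,
$$\P(\CU^+\mid\CU,v)=\P(\CU^+\mid\CU)\le e^{-2\beta n}.$$
Given $(\CU,v)$, the cell $\CC$ takes $e^{o(n)}$ values, so $\P(\CC\mid\CU,v)\ge e^{-o(n)}$ with high probability. It follows that, with high probability, $u$ lies in a cell $\CU^+$ with $\P(\CU^+\mid\CG)\le e^{-\beta n}$. The same holds for $u^*$. Given $u$ and $\CG$, the inequality $|F'(\theta)-F^{*\prime}(\theta)|<e^{-\gamma n}r$ confines $u^*$ to at most nine cells $\CU^+$. So this inequality has probability $o(1)$.

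Both $F$ and $F^*$ satisfy \eqref{eq:line} with high probability. When they do, and their derivatives are $e^{-\gamma n}r$ apart, the direction of $F'(\theta)-F^{*\prime}(\theta)$ determines $V$ up to $O(1)$ choices. This difference depends only on $(u,u^*)$. As $V$ takes $e^{O(n)}$ values, we get $H(V\mid u,u^*)=o(n)$. Moreover,
$$I(u^*;v\mid u)\le I(u^*;u,v\mid\CU)=I(u^*;\CG\mid\CU)=I(u;\CG\mid\CU)=H(\CC\mid\CU,v)=o(n).$$
Since $V$ is a function of $(u,v)$, this gives $H(V\mid f_n-v_p)=o(n)$. The $v_p$ are independent, and so
$$H(V)=\sum_pI(V;v_p\mid v_0,\dots,v_{p-1})\le\sum_pI(V;v_p\mid f_n-v_p)=o(n).$$

{\it Step 3: rotating the direction.} By Step 2 and Lemma \ref{lm:conc}, there are $V_0$ and an event of probability $e^{-o(n)}$ on which $V=V_0$, \eqref{eq:line} holds, and $\P(\CC)\ge e^{-n\Phi(b)-o(n)}$. Put $\Pi(w)=\Im(e^{-iV_0}w)$. Let $\CP^\Pi$ be the refinement of $\CP_\theta(b)$ that also records $\Pi(F'(\theta))$ at scale $e^{-\gamma n}r$. On our event, $\CC$ determines $\Pi(F'(\theta))$ up to $O(e^{-2\gamma n}r)$. So the event meets at most $e^{n\Phi(b)+o(n)}$ cells of $\CP^\Pi$. The exceptional probability in Lemma \ref{lm:conc} is exponentially small, and therefore
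$$H(\CP^\Pi)\le n\Phi(b)+o(n).$$

The same bound holds with $zf_n$ in place of $f_n$. This replaces $F'(\theta)$ by $\zeta F'(\theta)+i\zeta F(\theta)$, and $b_0\ge b_1+\gamma$. Hence, at scale $e^{-\gamma n}r$, both $\Pi(F'(\theta))$ and $\Pi(\zeta F'(\theta))$ have conditional entropy $o(n)$ given $\CP_\theta(b)$. Since $|\sin\theta|\ge n^{-4}$, so does $F'(\theta)$. Conditioning further on $v_0$ gives $\Phi_q(b+\gamma\e_1)=\Phi_q(b)$, a contradiction.
\end{proof}

\subsection{Tangency propagates}
The idea is that the next digits of $F^{(j-1)}$ are determined by those of $F$, and also by those of $F^{(j)}$. At almost every pair of scales the latter two are independent, so the digits of $F^{(j-1)}$ carry no entropy.

\begin{proof}[Proof of Lemma \ref{lm:prop}]
After removing a null set, every point of $\mathcal X$ is a density point of $\mathcal X$. We show by induction on $j\ge2$ that, for all $x\in\mathcal X$, the restriction of $\Psi$ to $\CK_x$ depends only on $(b_j,b_{j+1},\dots)$. The case $j=2$ is the hypothesis.

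Assume the claim for $j$, and fix $b_{j+1},b_{j+2},\dots$. Let $b(x,y)$ be the sequence with this tail that is linear between the values $x$ at index $0$ and $y$ at index $j$. Put
$$\Omega=\{(x,y):x>c_0,\ b(x,y)\in\CK_x\},\qquad\phi(x,y)=\Psi(b(x,y)).$$
The set $\Omega$ is convex and is preserved by increasing $x$, and $\phi$ is Lipschitz. Suppose that $b\in\CK_x$ has the given tail and $b_j=y$. By convexity $b\le b(x,y)$ and $(x,y)\in\Omega$. If also $x\in\mathcal X$, then $\Psi(b)=\phi(x,y)$ by induction. So it suffices to show that $\phi(x,y)$ does not depend on $y$ when $x\in\mathcal X$.

Let $(x,y)$ be an interior point of $\Omega$ at which $\phi$ is differentiable, with $x\in\mathcal X$. Put $b=b(x,y)$, and note that $d_{j-1}>d_j$. For small $\eta$, choose $x'\in\mathcal X\cap[x+j\eta,x+2j\eta]$ and put $y'=y+2\eta$. Both $b(x',y)$ and $b(x,y')$ dominate $b+\eta\e_{j-1}$. Their maximum lies in $\CK_{x'}$ and has $j$-th entry $y'$. By (P1) and (P2),
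$$\Psi(b+\eta\e_{j-1})\le\phi(x',y)+\phi(x,y')-\phi(x',y')=\Psi(b)+o(\eta).$$
For small $\eta$ we have $b+\eta\e_j\in\CK_x$, so (P3) gives
$$\phi(x,y+\eta)=\Psi(b+\eta\e_j)=\phi(x,y)+o(\eta).$$
Thus $\partial_y\phi(x,y)=0$.

Now let $x\in\mathcal X$ and $(x,y_1),(x,y_2)\in\Omega$ with $y_1<y_2$. The strip $(x,\infty)\times(y_1,y_2)$ lies in the interior of $\Omega$. By the theorems of Rademacher and Fubini, $\phi(x',y_1)=\phi(x',y_2)$ for almost every $x'>x$ in $\mathcal X$. Letting $x'\downarrow x$ completes the induction.

All sequences are finitely supported, so $\Psi$ is constant on $\CK_x$. This set contains the sequence in (P4) for small $\tau$, and hence the constant is $\Psi_\infty$.
\end{proof}

\subsection{Two consequences}

\begin{corollary}\label{cor:entropy}
For almost every $\theta$, we have $\frac1nH(\CP_\theta(x\e_0))\to\min(h,2x)$, locally uniformly in $x>0$.
\end{corollary}

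\begin{proof}
Fix rational $x,\ep>0$. The set of $\theta$ at which the two sides differ by more than $\ep$ has measure less than $n^{-2}$ for all large $n$. Otherwise we could extract a regular sequence that violates Theorem \ref{thm:profile} with $c=0$. Apply the Borel--Cantelli lemma and the finite form of (P1).
\end{proof}

\begin{corollary}\label{cor:gain}
For every regular sequence and $0<y<x<h/2$, we have $\Phi(x\e_0+y\e_1)>2x$.
\end{corollary}

\begin{proof}
Otherwise $\Phi(x\e_0+y\e_1)=\Phi(x\e_0)$. Then, for any $b_2,b_3,\dots$, the value $\Phi(x,b_1,b_2,\dots)$ is independent of $b_1\in[0,y]$. For $b\in\CK$ with $b_0\le y$, Theorem \ref{thm:profile} shows that this value is $\min(h,\Phi(b)+2x-2b_0)$. So $\Psi=\min(\Phi,h-2x)$ satisfies the hypothesis of Lemma \ref{lm:prop} with $c=0$ and $\mathcal X=(0,y)$. Hence $\Psi(t\e_0)=h-2x$ for almost every $t\in(0,y)$. This contradicts $\Psi(t\e_0)\le2t$.
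\end{proof}

\section{Proof of Theorem \ref{thm:values}: total variation}

\subsection{Fourier decay}
For $t\in\C$, put $Q_n(t)=\sum_{k=0}^n\tn{\Re(t\zeta^k)}^2$.

\begin{proposition}\label{prop:decay}
For almost every $\theta$ and every $A>0$, there is $c>0$ such that $Q_n(t)\ge cn\min(1,|t|^2)$ for all large $n$ and all $|t|\le e^{An}$.
\end{proposition}

\begin{proof}
Fix an integer $x\ge2A$. We claim that, for some $c>0$ and all large $n$, the set of $\theta$ for which
\begin{equation}\label{eq:reson}
Q_n(t)\le cn\quad\text{for some }t\text{ with }e^{xn}\le|t|\le e^{x(n+1)}
\end{equation}
has measure less than $n^{-2}$.

Assume this for now. For almost every $\theta$, \eqref{eq:reson} then fails from some degree $m_0\ge1$ on. If $e^{xm_0}\le|t|\le e^{An}$, choose $m\in[m_0,n/2]$ with $e^{xm}\le|t|\le e^{x(m+1)}$. Every block of $m+1$ consecutive terms of $Q_n(t)$ has the form $Q_m(t\zeta^j)>cm$, so $Q_n(t)\gg n$. For $1/2\le|t|\le e^{xm_0}$, equidistribution of the $\zeta^k$ shows that $Q_n(t)/n$ converges uniformly to a positive continuous function. For $|t|\le1/2$, we have $Q_n(t)=(1/2+o(1))n|t|^2$. This proves the proposition.

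Suppose that the claim is false. Then for infinitely many $n$ there are sets $E_n$ of measure at least $n^{-2}$ on which \eqref{eq:reson} holds with $c=o(1)$. Write $t=w\zeta^{-n/2}$. Exchanging $k$ and $n-k$ shows that $Q_n(\bar w\zeta^{-n/2})=Q_n(t)$. As $\sqrt{Q_n}$ is subadditive, we may replace $w$ by $w+\bar w$ or $w-\bar w$. After discarding at most half of $E_n$, there is $\omega\in\{1,i\}$ such that each $\theta\in E_n$ has a real $u$ with
$$|u|\asymp e^{xn},\qquad Q_n(\omega u\zeta^{-n/2})=o(n).$$
The claim does not involve $\xi$. So we may take $\xi$ uniform on $\{0,\dots,D-1\}$ with $\log D>2x$, and pass to a regular sequence.

Put $y=x/3$ and $\ell=e^{-2xn/3}$. We can find $\theta\in E_n$ and $e^{yn-o(n)}$ numbers $s\in[-\ell,\ell]$, at mutual distance at least $n^{20}e^{-xn}$, with $\theta+s\in E_n$. Let $u_s$ be the number attached to $\theta+s$. For $\mathbf t=(t_0,t_1)\in\C^2$, put
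$$v_k(\mathbf t)=\Re\big(\omega(t_0+i(k-n/2)t_1)\zeta^{k-n/2}\big).$$
Call a family of points $\mathbf t$ \emph{resonant} if $\sum_{k=0}^n\tn{v_k(\mathbf t)}^2=o(n)$ uniformly on it.

Since $|u_s|\ell^2n^2=o(1)$, the points $\mathbf p_s=(u_s,su_s)\in\R^2$ are resonant. Their mutual distances are $\gg n^{20}$. Next, $v_{k+1}(\mathbf t)=v_k(T\mathbf t)$, where $T(t_0,t_1)=\zeta(t_0+it_1,t_1)$. So the points $\mathbf p_s+T\mathbf p_{s'}$ are also resonant. The map $(\mathbf p,\mathbf p')\mapsto\mathbf p+T\mathbf p'$ from $\R^4$ to $\C^2$ has an inverse of norm $O(|\sin\theta|^{-2})=O(n^8)$. We thus have $e^{2yn-o(n)}$ resonant points at mutual distance at least $1$, with $|t_0|\ll e^{xn}$ and $|t_1|\ll e^{yn}$. For each of them the set $W=\{k:\tn{v_k(\mathbf t)}>1/(10D)\}$ has size $o(n)$. By pigeonholing, we may assume that $W$ is the same for all.

Let $Y=\omega\zeta^{-n/2}(F(\theta),F'(\theta)-\frac{in}2F(\theta))$, so that $\sum_k\xi_kv_k(\mathbf t)=\Re(t_0Y_0+t_1Y_1)$. Put $b=x\e_0+y\e_1$ and fix $\ep>0$. Let $\nu$ be the law of $Y$ restricted to the event that $\xi_k=0$ for all $k\in W$ and that the cell of $\CP_\theta(b)$ has probability at most $e^{-(\Phi(b)-\ep)n}$. By Lemma \ref{lm:conc}, at each of our points,
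$$|\hat\nu(\mathbf t)|\ge D^{-|W|}\exp\Big(-O\Big(\sum_k\tn{v_k(\mathbf t)}^2\Big)\Big)-e^{-c(\ep)n}\ge e^{-o(n)}.$$
As $\hat\nu$ is $O(n^2)$-Lipschitz, such a bound holds on balls of radius $e^{-o(n)}$ around these points. Now \eqref{eq:planch} gives
$$e^{2yn-o(n)}\ll e^{2(x+y)n}e^{-(\Phi(b)-\ep)n}.$$
So $\Phi(b)\le2x$, which contradicts Corollary \ref{cor:gain}.
\end{proof}

\subsection{A joint local limit theorem}
For the rest of the paper, fix $\zeta$ that satisfies Corollary \ref{cor:entropy} and Proposition \ref{prop:decay}, and has $|\zeta^{n+1}-1|\ge n^{-2}$ for all large $n$. Almost every $\zeta$ qualifies. Put
$$X=\sum_{k=0}^n(\xi_k-\E\xi)\zeta^k,\qquad X_1=\sum_{k=0}^nk(\xi_k-\E\xi)\zeta^k.$$
Let $Z,Z_1$ be iid and independent of the $\xi_k$, with a Schwartz density on $\C$ whose Fourier transform is supported in the unit disk. For fixed $0<x<h/2$, let $\rho_n(w,w_1)$ be the density of
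$$(\tilde X,\tilde X_1)=(X+e^{-xn}Z,\ X_1+n^{5/4}Z_1).$$
Let $\varphi_n$ be the density of the circularly symmetric Gaussian vector in $\C^2$ with covariance
$$\sigma^2\begin{pmatrix}n&n^2/2\\n^2/2&n^3/3\end{pmatrix}.$$

\begin{proposition}\label{prop:llt}
We have $\rho_n=\rho_n^\flat+\rho_n^\sharp$, where $\|\rho_n^\sharp\|_{L^1}\ll n^{-100}$ and, uniformly on $\C^2$,
\begin{equation}\label{eq:flat}
|\rho_n^\flat(w,w_1)-\varphi_n(w,w_1)|\le o(n^{-4})(1+n^{-3/2}|w_1|)^{-6}.
\end{equation}
In particular, $\|\rho_n-\varphi_n\|_{L^1}\to0$.
\end{proposition}

\begin{proof}
Let $\chi$ be a smooth radial function on $\C$ that equals $1$ near $0$ and is supported in a sufficiently small disk. Define $\hat\rho_n^\flat(t,t_1)=\chi(t)\hat\rho_n(t,t_1)$, and put $v_k=\Re((t+kt_1)\zeta^k)$. On the support of $\hat\rho_n^\flat$ we have $|t_1|\le n^{-5/4}$, so all $v_k$ are small. Since $\zeta^2\ne1$,
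$$\sum_kv_k^2=\Big(\frac12+o(1)\Big)\sum_k|t+kt_1|^2\asymp n|t|^2+n^3|t_1|^2.$$
Expand $\log\E e^{2\pi i(\xi-\E\xi)v_k}$ at zero, and use the variables $(n^{1/2}t,n^{3/2}t_1)$. Then $\hat\rho_n^\flat$ and its derivatives of order at most six converge pointwise to those of the Gaussian characteristic function, and are dominated by a fixed Gaussian. Fourier inversion gives \eqref{eq:flat}.

Choose $\gamma>0$ with $2x<(1-\gamma)h$. Write the law of $(X,X_1)$ as $\mu'*\mu''$, where $\mu'$ comes from the indices $k\le(1-\gamma)n$. Then $\rho_n^\sharp=\mu'*\mu''*K$ for a kernel $K$ with $\|K\|_{L^1}\ll1$, whose mass outside the ball of radius $n^2$ is $O(n^{-100})$. On the support of $\hat K$ we have $1\ll|t|\le e^{xn}$ and $v_k=\Re(t\zeta^k)+o(1)$.

If $0\ne d\in\CD-\CD$, then $|\E e^{2\pi i\xi v}|\le\exp(-c'\tn{dv}^2)$ for some $c'>0$. Apply Proposition \ref{prop:decay}, with $A>x/\gamma$, to the indices $k>(1-\gamma)n$. This gives $c>0$ such that $|\hat\mu''|\le e^{-cn}$ on the support of $\hat K$.

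By Corollary \ref{cor:entropy} and Lemma \ref{lm:conc}, we can write $\mu'=\mu_1+\mu_2$, where $\mu_2$ has exponentially small mass and $\mu_1(\square\times\C)\ll e^{-2xn+cn}$ for every square $\square$ of side $e^{-xn}$. Applying \eqref{eq:planch} in $t$ for each fixed $t_1$, we get
$$\|\mu_1*\mu''*K\|_{L^2}^2\ll e^{-2cn}e^{cn}.$$
The Cauchy--Schwarz inequality on the ball of radius $n^3$ now gives $\|\rho_n^\sharp\|_{L^1}\ll n^{-100}$.

Finally, in the coordinates $(n^{-1/2}w,n^{-3/2}w_1)$ we have proved convergence in $L^1$ on every fixed ball. Both $\rho_n$ and $\varphi_n$ are probability densities, so the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
Let $0<x<x'<h/2$. By Proposition \ref{prop:llt}, $X+e^{-x'n}Z$ is within $o(1)$ of $\sigma\sqrt n\,\mathcal N$ in total variation. This remains true after adding $\E f_n(\zeta)+e^{-xn}U$, which is bounded. The laws of $e^{-xn}U+e^{-x'n}Z$ and $e^{-xn}U$ are also within $o(1)$ of each other. This proves the first case.

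With high probability, the coefficient vector lies in a fixed set of size $e^{hn+o(n)}$. So for $x>h/2$, the variable $f_n(\zeta)+e^{-xn}U$ lies with high probability in a fixed set of area $o(1)$. This proves the second case.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tail}: upper bound}

It suffices to consider $a$ in a fixed disk. Put
$$w(a)=-(a+\E\xi)\frac{\zeta^{n+1}-1}{\zeta-1}.$$
Then $w(a)=O(1)$, and the map $a\mapsto w(a)$ multiplies areas by a factor $\gg n^{-4}$. We have $f_{a,n}(\zeta)=X-w(a)$ and $\zeta f_{a,n}'(\zeta)=X_1+O(n)$, while $f_{a,n}''=O(n^3)$ on $B(\zeta,1/n)$. Let $\mathcal H(a,r)$ be the event that $\dist(\zeta,\mathcal Z(f_{a,n}))\le r$. For $r\le n^{-2}$, the theorems of Taylor and Rouch\'e give
\begin{equation}\label{eq:sandwich}
\{|X-w(a)|\le r(|X_1|-Cn)\}\subset\mathcal H(a,r)\subset\{|X-w(a)|\le r(|X_1|+Cn)\}.
\end{equation}
Since $X_1=O(n^2)$, it follows that for each fixed coefficient vector,
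\begin{equation}\label{eq:area}
|\{a:\mathcal H(a,r)\text{ occurs}\}|\ll n^8r^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tail}(1) and of \eqref{eq:upper}]
Since $x<h/2$ is arbitrary, it suffices to treat $ne^{-xn}\le r\le n^{-2}$. Consider the events
$$\mathcal H_\pm(a,r)=\big\{|\tilde X-w(a)|\le r\big(\min(|\tilde X_1|,n^3)\pm n^{7/5}\big)\big\}.$$
The event $|Z|+|Z_1|>n^{1/10}$ has probability $O(n^{-100})$. Outside it, \eqref{eq:sandwich} gives $\mathcal H_-\subset\mathcal H\subset\mathcal H_+$. For each value of $(\tilde X,\tilde X_1)$, the set of $a$ for which $\mathcal H_\pm$ occurs has area $O(n^{10}r^2)$.

Let $M_\pm(a,r)$ be the integral of $\rho_n^\flat$ over the region that defines $\mathcal H_\pm$. By these bounds, \eqref{eq:area} and Proposition \ref{prop:llt},
$$M_-(a,r)-\mathcal E(a,r)\le\P(\mathcal H(a,r))\le M_+(a,r)+\mathcal E(a,r),$$
where $\mathcal E\ge0$ and $\int\mathcal E(a,r)\,da\ll n^{-90}r^2$. By \eqref{eq:flat} and dominated convergence, uniformly in $a$ and $r$,
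$$M_\pm(a,r)=(1+o(1))\pi r^2\int_\C|w_1|^2\varphi_n(0,w_1)\,dw_1=(1+o(1))\frac{n^2r^2}{12}.$$
Here we used that the first Gaussian coordinate has density $1/(\pi\sigma^2n)$ at zero, and that the second has conditional variance $\sigma^2n^3/12$.

Apply Markov's inequality at the $O(n^2)$ radii $n^{-2}(1+1/n)^{-j}$ in our range, and at its lower endpoint. By the Borel--Cantelli lemma, for almost every $a$ and all large $n$, we have $\mathcal E(a,r)\le r^2$ at all these radii. Monotonicity in $r$ gives Theorem \ref{thm:tail}(1).

Now take $\xi$ uniform on $\CD$, so that $h=\log|\CD|$. An event of positive probability is nonempty, and \eqref{eq:upper} follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary \ref{cor:every}]
Take $\xi$ uniform on $\CD$, and let $0<x<h/2$. Let $\mathcal V_n$ be the set of $(w,w_1)$ such that some coefficient vector has $|X-w|\le ne^{-xn}$ and $|X_1-w_1|\le n^{7/5}$. By Proposition \ref{prop:llt}, in the coordinates $(n^{-1/2}w,n^{-3/2}w_1)$ this set fills a proportion $1-o(1)$ of every fixed ball.

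Put $m=\lfloor n/2\rfloor$. Splitting the coefficients at $m$ gives
$$(X,X_1)=(X',X_1')+T(X'',X_1''),\qquad T(w,w_1)=\zeta^m(w,w_1+mw),$$
where the two pairs come from polynomials of degrees $m-1$ and $n-m$. In the above coordinates, $T$ and $T^{-1}$ are bounded. So for large $n$, the sets $\mathcal V_{m-1}$ and $(w(a),n^{3/2})-T\mathcal V_{n-m}$ each fill more than half of the unit ball, and they intersect. This gives a coefficient vector with $|X-w(a)|\le e^{-xn/2+o(n)}$ and $|X_1|\ge n^{3/2}/2$. By \eqref{eq:sandwich}, the corresponding polynomial has a root within $e^{-xn/2+o(n)}$ of $\zeta$. Let $x\uparrow h/2$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tail}: lower bound}

Take $r=n^{-5}|\CD|^{-n/2}$ in \eqref{eq:area}, and sum over all coefficient vectors. The set of $a$ for which \eqref{eq:lower} fails has area $O(n^{-2})$, so \eqref{eq:lower} follows from the Borel--Cantelli lemma. The lower bound in Corollary \ref{cor:every} follows from the same lemma on $S^1$, because $|\CR_n(\{\pm1\})|\le n2^{n+1}$.

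It remains to prove Theorem \ref{thm:tail}(2). Fix rationals $h/2<x_1<x_2$. By Hoeffding's inequality, there is a set $\mathcal T$ of at most $e^{(x_1+h/2)n}$ coefficient vectors whose complement has probability at most $e^{-cn}$. Let $e^{-x_2n}\le r\le e^{-x_1n}$. By \eqref{eq:area}, the set of $a$ for which $\mathcal H(a,r)$ meets $\mathcal T$ has area $O(n^8e^{-(x_1-h/2)n})$, and
$$\int\P(\mathcal H(a,r)\setminus\mathcal T)\,da\ll n^8r^2e^{-cn}.$$
Hence $\P(\mathcal H(a,r))\le e^{-cn/2}r^2$ outside a set of $a$ of exponentially small area. We apply this to the $O(n)$ powers of $2$ in the range of $r$. The Borel--Cantelli lemma and monotonicity in $r$ complete the proof. \qed

\end{document}
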